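# An Elementary Proof of the Intervention Size Theorem for a Mixture of DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are pooled from several causal systems, the natural model is a mixture of directed acyclic graphs (DAGs). Varıcı, Katz, Wei, Sattigeri, and Tajer showed that if a node has $d$ parents across the mixture, then interventions of size $d+1$ suffice to identify them by conditional independence tests, and that size $d$ can fail. Their proof goes through the Markov property and the separability theory of mixture graphs. This paper gives a short proof that uses neither. Sufficiency follows by taking one common factor out of a sum. Necessity follows from an explicit mixture of an OR network and uniform noise, all of whose conditional dependencies are detected by a $2\times 2$ determinant. The same computation shows that the example is faithful under every intervention. The first argument also gives a short proof of the guarantees of their adaptive algorithm.

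## 1 Introduction

A DAG describes one causal system. A population with unlabeled subgroups may contain several such systems on the same variables, and its distribution is then a mixture. The hidden label can make two variables dependent given every conditioning set, although no component joins them by an edge. Interventions are therefore needed even to find the adjacent pairs by conditional independence (CI) tests.

Varıcı et al. [1] determined how large these interventions must be. Their main theorem [1, Theorem 1] concerns the *mixture parents* of a node, that is, the nodes that are its parents in at least one component. The necessary and sufficient size exceeds their number by one.

The only earlier proof we know is the one in [1]. It obtains sufficiency from a lemma on paths through nodes whose mechanisms vary. That lemma rests on a separability theorem [2, Theorem 5], which is read probabilistically through the Markov property of mixture DAGs [3, Theorem 3.2]. For necessity, it exhibits paths that keep the two nodes of interest connected. It does not compare the outcomes of tests on other nodes, and it takes the existence of faithful distributions for granted.

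In this paper, we prove the theorem directly from the factorization that defines the model. No cited result is used in any proof. Our contributions are the following.

- **Sufficiency:** An intervened variable has the same law in all components, so this law factors out of the mixture. This replaces both the Markov property and the separability theorem.
- **Necessity:** For one explicit family of mixtures, we find every CI relation under every intervention. This gives two faithful mixtures that disagree on an edge but agree on all CI tests under all small interventions.
- **Algorithm:** We recover both guarantees for the algorithm of [1] from a single loop invariant.

We next describe the closest earlier work and what we take from it.

**Mixtures of DAGs.** The mixture DAG is due to Saeed, Panigrahi, and Uhler [3], who also argue by genericity that faithful observational distributions exist. The interventional model and both theorems below are from [1]. So are the choice of intervention and the pattern $j\to k\to i$ in the lower bound. The analysis of the algorithm in [1] also uses marginal tests to detect directed paths, justifying them through the mixture DAG. What we add is the direct route to the theorem and the example in Lemma 2.

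**Interventions on a single DAG.** Lemma 1 is the mixture form of the familiar principle that a randomized variable can be associated only with its effects. Kocaoglu, Shanmugam, and Bareinboim [4] use this principle to design interventions in the presence of latent variables. The idea that confounding can hide an edge from all small experiments appears in Eberhardt [5]. For a DAG without confounders, Mazaheri, Zhang, and Uhler [6] show that many disjoint directed paths hide an edge from small interventions when one observes only which marginals change.

## 2 Preliminaries and definitions

### 2.1 Observational mixture model

We use the model of [1]. A *mixture* consists of DAGs $\mathcal G_1,\dots,\mathcal G_K$ on a set $\mathbf V$ of $n$ nodes, positive weights $r(\ell)$ summing to one, and a mechanism $p_\ell(x_v\mid x_{\mathrm{pa}_\ell(v)})$ for each node $v$ and component $\ell$. Here $\mathrm{pa}_\ell(v)$ is the parent set of $v$ in $\mathcal G_\ell$. Densities may be discrete or continuous.

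We write $\mathrm{pa_m}(v)$ and $\mathrm{an_m}(v)$ for the unions, over all components, of the parents and of the proper ancestors of $v$. The set of nodes whose mechanism is not the same in all components is denoted by $\Delta$.

### 2.2 Intervention model

An intervention $\mathcal I\subseteq\mathbf V$ deletes the edges into $\mathcal I$, turning $\mathcal G_\ell$ into $\mathcal G_{\ell,\mathcal I}$. It gives each $v\in\mathcal I$ a fixed law $q_v$, common to all components. The component laws and the observed law are then

$$
p_{\ell,\mathcal I}(x)=\prod_{v\in\mathcal I}q_v(x_v)\prod_{v\notin\mathcal I}p_\ell(x_v\mid x_{\mathrm{pa}_\ell(v)}),
\qquad
p_{\mathrm m,\mathcal I}=\sum_{\ell=1}^K r(\ell)\,p_{\ell,\mathcal I}. \tag{1}
$$

**Definition 1 (Reachability).** A node $u$ *reaches* $v$ under $\mathcal I$, written $u\leadsto_{\mathcal I}v$, if some $\mathcal G_{\ell,\mathcal I}$ contains a directed path of positive length from $u$ to $v$.

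**Definition 2 ($\mathcal I$-mixture DAG).** The graph $\mathcal G_{\mathrm m,\mathcal I}$ is the disjoint union of the graphs $\mathcal G_{\ell,\mathcal I}$, together with a new node $y$ that points to every copy of every node in $\Delta\setminus\mathcal I$. The set of all copies of the nodes in $A\subseteq\mathbf V$ is denoted by $\bar A$.

A set $Z$ *blocks* a path if the path has a non-collider in $Z$, or a collider that is outside $Z$ and has no descendant in $Z$. Two sets are *d-separated* given $Z$ if $Z$ blocks every path between them.

**Assumption 1 (Faithfulness).** For every $\mathcal I$ and all disjoint $A,B,C\subseteq\mathbf V$, the relation $X_A\perp\!\!\!\perp X_B\mid X_C$ in $p_{\mathrm m,\mathcal I}$ implies that $\bar A$ and $\bar B$ are d-separated given $\bar C$ in $\mathcal G_{\mathrm m,\mathcal I}$.

This is the standing assumption of [1]. We call a mixture that satisfies it *faithful*.

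### 2.3 Causal discovery objectives

The learner chooses interventions and receives exact answers to CI tests on the resulting laws. Given distinct nodes $i$ and $j$, the task is to decide whether $j\in\mathrm{pa_m}(i)$. To show that a size is sufficient, we give an intervention and a test whose outcome is the answer. To show that it is insufficient, we give two faithful mixtures that have different answers but the same outcomes for all available tests.

## 3 Intervention sizes for a mixture of DAGs

Two lemmas lead to the theorem. The first says that a marginal test on intervened nodes is a test of reachability.

**Lemma 1.** *Let $A\subseteq\mathcal I$ and $D\subseteq\mathbf V\setminus A$. In any mixture, if no node of $A$ reaches a node of $D$ under $\mathcal I$, then $X_A\perp\!\!\!\perp X_D$ in $p_{\mathrm m,\mathcal I}$. In a faithful mixture, the converse also holds.*

The second provides mixtures in which CI tests reveal nothing more than this. For a DAG $\mathcal G$ on $\mathbf V$, let $\mathcal M(\mathcal G)$ be the following mixture. All variables take values in $\{0,1,2\}$, every $q_v$ is uniform, and there are two components of weight $1/2$.

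- **OR component:** The graph is $\mathcal G$. A node equals $1$ if it has a nonzero parent, and equals $0$ otherwise.
- **Noise component:** The graph has no edges, and every node is uniform.

**Lemma 2.** *Consider $\mathcal M(\mathcal G)$, an intervention $\mathcal I$, and disjoint sets $A,B,C$ with union $W$. Call a node* silent *if it belongs to $\mathcal I$ and reaches no node of $W$ under $\mathcal I$. Then*

$$
X_A\perp\!\!\!\perp X_B\mid X_C \text{ in } p_{\mathrm m,\mathcal I}
\quad\Longleftrightarrow\quad
\text{all of } A \text{ is silent or all of } B \text{ is silent}.
$$

*Moreover, $\mathcal M(\mathcal G)$ is faithful.*

Thus, to hide an edge, it is enough that the edge does not change what the intervened nodes reach. We now state the main theorem of [1], with the witnesses made explicit.

**Theorem 1 (Intervention sizes).** *Let $i,j\in\mathbf V$ be distinct.*

*(i)* **Sufficiency:** *In every faithful mixture, the intervention $\mathcal I=\mathrm{pa_m}(i)\cup\{j\}$, of size at most $|\mathrm{pa_m}(i)|+1$, decides whether $j\in\mathrm{pa_m}(i)$. Namely, $j\in\mathrm{pa_m}(i)$ if and only if $X_j$ and $X_i$ are dependent in $p_{\mathrm m,\mathcal I}$.*

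*(ii)* **Necessity:** *For every $0\le d\le n-2$, there is a faithful mixture with $|\mathrm{pa_m}(i)|=d$ in which CI tests under interventions of size at most $d$ cannot decide whether $j\in\mathrm{pa_m}(i)$. Namely, a second faithful mixture has the opposite answer and the same CI relations under every such intervention.*

The lemmas and the theorem are proved in Appendix A. Part (ii) applies even to a learner who combines the tests from all interventions of size at most $d$.

Appendix C adds two remarks that the proof does not need. First, although the intervention in (i) depends on the mixture, as it does in [1], the same size suffices without prior knowledge of the parents. Second, (ii) also holds with positive mechanisms, continuous variables, and any $K\ge2$.

## 4 The adaptive algorithm and its analysis

Lemma 1 also accounts for the CADIM algorithm of [1]. For a target node $i$, that algorithm can be written as follows.

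**Step 1: Ancestors.** Intervene on each single node and record which other variables depend on it. By Lemma 1, this gives the relation $\leadsto_\emptyset$ and hence $\mathrm{an_m}(i)$.

**Step 2: Breaking cycles.** Choose a minimal set $\mathcal B\subseteq\mathrm{an_m}(i)$ that meets every cycle of $\leadsto_\emptyset$ within $\mathrm{an_m}(i)$. Its size $\tau_i$ is the *cyclic complexity* of $i$. For each $j\in\mathrm{an_m}(i)$, intervene on $\mathcal B\cup\{j\}$, and let $\mathrm{de}_i(j)$ be the set of other nodes of $\mathrm{an_m}(i)\cup\{i\}$ that depend on $j$.

**Step 3: Ordering.** List the nodes $j$ with $i\in\mathrm{de}_i(j)$ so that a listed node $k$ precedes $j$ whenever $k\in\mathrm{de}_i(j)$. The layers used in [1] form one such list.

**Step 4: Parents.** Start with $\hat P=\emptyset$. For each listed $j$ in turn, intervene on $\hat P\cup\mathcal B\cup\{j\}$, and add $j$ to $\hat P$ if $X_j$ and $X_i$ are dependent.

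**Theorem 2 (Guarantees of CADIM; Theorems 3 and 4 of [1]).** *In a faithful mixture, the list in Step 3 exists, and the algorithm ends with $\hat P=\mathrm{pa_m}(i)$. Step 2 uses $|\mathrm{an_m}(i)|$ interventions of size at most $\tau_i+1$, all already performed in Step 1 if $\tau_i=0$. Step 4 uses at most $|\mathrm{an_m}(i)|$ interventions of size at most $|\mathrm{pa_m}(i)|+\tau_i+1$.*

The proof is in Appendix B. It also shows that, with a different list, the interventions of Step 2 can be omitted. This lowers the bound on the total over all targets from $2n^2-n$ to $n^2$.

## 5 Conclusion

Both halves of the intervention size theorem are statements about reachability. In a faithful mixture, independence tests reveal what the intervened nodes reach, and in $\mathcal M(\mathcal G)$ they reveal nothing else. As in [1], the lower bound is a worst-case statement about CI tests, and it does not restrict methods that use other features of the distributions. We have not revisited the separate result of [1] on mixtures of trees.

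## Appendix A Proofs for Section 3

### A.1 Proof of Lemma 1

Fix $\ell$, and let $U$ consist of $D$ and its ancestors in $\mathcal G_{\ell,\mathcal I}$. By hypothesis, $U$ is disjoint from $A$. In the product (1), integrate out the variables outside $A\cup U$, children before parents. What remains is $q_A(x_A)=\prod_{v\in A}q_v(x_v)$ times a function of $x_U$. Hence $p_{\ell,\mathcal I}(x_A,x_D)=q_A(x_A)\,p_{\ell,\mathcal I}(x_D)$. The first factor does not depend on $\ell$, so

$$
p_{\mathrm m,\mathcal I}(x_A,x_D)=q_A(x_A)\sum_{\ell}r(\ell)\,p_{\ell,\mathcal I}(x_D),
$$

which is the claimed independence. Conversely, the empty set does not block a directed path, so in a faithful mixture a directed path from $A$ to $D$ implies dependence. ∎

### A.2 Proof of Lemma 2

**Independence.** If all of $A$ is silent, then $X_A\perp\!\!\!\perp X_{B\cup C}$ by the first part of Lemma 1. Hence $X_A\perp\!\!\!\perp X_B\mid X_C$. The case of $B$ is symmetric.

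**Dependence.** Otherwise, choose $a\in A$ and $b\in B$ that are not silent. For $s,t\in\{0,2\}$, let $\pi_{st}$ be the probability under $p_{\mathrm m,\mathcal I}$ that $X_a=s$, $X_b=t$, and all other variables in $W$ are zero. The noise component contributes $c=\frac12\,3^{-|W|}$ to each $\pi_{st}$.

The OR component contributes a positive amount to $\pi_{00}$, because all its variables are zero when the intervened ones are. It contributes nothing to $\pi_{20}$. Indeed, if $a\notin\mathcal I$, then $X_a$ is never $2$. If $a\in\mathcal I$, then $a$ reaches some $w\in W$, and $X_a=2$ forces $X_w=1$. By symmetry, it contributes nothing to $\pi_{02}$. Therefore

$$
\pi_{00}\,\pi_{22}>c^2=\pi_{20}\,\pi_{02}. \tag{2}
$$

Conditional independence would give $p_{\mathrm m,\mathcal I}(x_W)=f(x_A,x_C)\,g(x_B,x_C)$, making the two products in (2) equal. So it fails.

**Faithfulness.** If the CI relation holds, we may now assume that all of $A$ is silent. Copies of intervened nodes have no parents in $\mathcal G_{\mathrm m,\mathcal I}$, so any path from $\bar A$ to $\bar B$ begins with an outgoing edge. Its starting node has no proper descendant in $\bar W$. Hence the path is not directed, and its first collider neither lies in $\bar C$ nor has a descendant there. The path is blocked. ∎

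### A.3 Proof of Theorem 1

**Proof of sufficiency.** The intervention $\mathcal I=\mathrm{pa_m}(i)\cup\{j\}$ keeps every edge into $i$ and deletes every edge into $\mathrm{pa_m}(i)$. So the nodes that reach $i$ are exactly its mixture parents. Apply Lemma 1 with $A=\{j\}$ and $D=\{i\}$.

**Proof of necessity.** Choose a set $P$ of $d$ nodes other than $i$ and $j$. Let $\mathcal G$ have exactly the edges $j\to k\to i$ for $k\in P$, and let $\mathcal G'$ be $\mathcal G$ with the edge $j\to i$ added. The mixture parents of $i$ are $P$ in $\mathcal M(\mathcal G)$ and $P\cup\{j\}$ in $\mathcal M(\mathcal G')$.

Let $|\mathcal I|\le d$. The added edge can affect only whether $j$ reaches $i$. If $j\in\mathcal I$, then some $k\in P$ is outside $\mathcal I$, so in both mixtures $j$ reaches $i$ exactly when $i\notin\mathcal I$. Thus every intervened node reaches the same nodes in the two mixtures. By Lemma 2, both are faithful and they have the same CI relations under $\mathcal I$. ∎

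## Appendix B Proofs for Section 4

### B.1 Proof of Theorem 2

A directed path from $j$ uses no edge into $j$. By Lemma 1, $\mathrm{de}_i(j)$ therefore consists of the nodes $k\in\mathrm{an_m}(i)\cup\{i\}$ with $j\leadsto_{\mathcal B}k$. Under $\mathcal B$, nothing reaches a node of $\mathcal B$. A cycle of $\leadsto_{\mathcal B}$ within $\mathrm{an_m}(i)$ would thus be a cycle of $\leadsto_\emptyset$ that misses $\mathcal B$, which is impossible. So the list exists. Since $i\notin\mathcal B$, it has the following property:

$(\ast)$ Every mixture parent of $i$ is listed, and a listed $k$ precedes a listed $j$ whenever $j\leadsto_{\mathcal B}k$.

We show by induction that $\hat P$ is always the set of mixture parents tested so far. Suppose this holds when $j$ is tested under $\mathcal I=\hat P\cup\mathcal B\cup\{j\}$. If $j\in\mathrm{pa_m}(i)$, its edge into $i$ survives, and $j$ is added by Lemma 1.

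If $j\notin\mathrm{pa_m}(i)$ were added, Lemma 1 would give a directed path $j\to\cdots\to k\to i$ in some $\mathcal G_{\ell,\mathcal I}$, with $k\ne j$. Then $k\in\mathrm{pa_m}(i)$ and $j\leadsto_{\mathcal B}k$, so $k\in\hat P\subseteq\mathcal I$ by $(\ast)$. But no edge of $\mathcal G_{\ell,\mathcal I}$ enters $\mathcal I$, a contradiction.

This proves the invariant. The counts follow from the description of the steps, and the size bound follows from $\hat P\subseteq\mathrm{pa_m}(i)$. ∎

### B.2 Omitting the interventions of Step 2

Using only Step 1, list $\mathrm{an_m}(i)\setminus\mathcal B$ so that $k$ precedes $j$ whenever $j\leadsto_\emptyset k$. Then append $\mathcal B$ in any order. If $j\leadsto_{\mathcal B}k$, then $k\notin\mathcal B$ and $j\leadsto_\emptyset k$, so this list satisfies $(\ast)$. The induction above applies unchanged. Over all targets, Steps 1 and 4 use $n+\sum_i|\mathrm{an_m}(i)|\le n^2$ interventions.

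## Appendix C Additional remarks

### C.1 Finding the sufficient intervention

Say that $S\subseteq\mathbf V\setminus\{i\}$ *passes* if $X_k\perp\!\!\!\perp X_i$ under the intervention $S\cup\{k\}$ for every $k\notin S\cup\{i\}$. If $S$ omits a mixture parent $k$, then $k$ reaches $i$ under that intervention. If $S\supseteq\mathrm{pa_m}(i)$, then only the mixture parents reach $i$.

By Lemma 1, in a faithful mixture $S$ passes exactly when it contains $\mathrm{pa_m}(i)$. A learner who tries sets in order of increasing size therefore stops at $\mathrm{pa_m}(i)$ and never intervenes on more than $|\mathrm{pa_m}(i)|+1$ nodes. The number of interventions may be exponential.

### C.2 Variants of the example

In the OR component, let each node be drawn uniformly with probability $\varepsilon$ and follow its rule otherwise. One may also add further components on subgraphs of $\mathcal G$, with total weight $\varepsilon$. Neither change affects reachability.

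The independence and d-separation arguments in Appendix A.2 depend only on the graphs. The finitely many strict inequalities $\pi_{00}\pi_{22}>\pi_{20}\pi_{02}$ persist for small $\varepsilon>0$. Hence Lemma 2 and Theorem 1(ii) hold with strictly positive mechanisms and any $K\ge2$.

Finally, replace each value $s$ by an independent uniform point of $[s,s+1)$, and let the mechanisms read integer parts. This gives Lebesgue densities with the same CI relations.
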